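\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\ada}{\mathrm{ada}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wid}{wid}

\begin{document}
\title{The price of adaptivity in bandit linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how much harder bandit linear optimization becomes when the adversary may react to the player's past actions. On every $d$-dimensional convex body, the number of rounds needed to reach a given average regret, up to a constant factor in that regret, grows by a factor of at most $\tO(\sqrt d)$. This factor is attained. More precisely, at constant accuracy the oblivious and adaptive learning times can be $d^{a}$ and $d^{b}$ if and only if $1\le a\le b\le 1+a/2$. The upper bound holds at every horizon and with high probability, and it extends to approximately linear losses.
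\end{abstract}

\section{Introduction}
In bandit optimization a player and an adversary interact for $T$ rounds. In round $t$ the adversary fixes a loss function $f_t$ on a convex body $\K\subset\Real^d$. The player picks $y_t\in\K$ and sees only $f_t(y_t)$. The player is judged by
\begin{equation}\label{eq:regret}
\mathrm{Regret}=\sum_{t=1}^T f_t(y_t)-\inf_{u\in\K}\sum_{t=1}^T f_t(u).
\end{equation}
An \emph{oblivious} adversary fixes all losses in advance. An \emph{adaptive} one may base $f_t$ on $y_1,\dots,y_{t-1}$.

Cheng, Hatano and Takimoto~\cite{cheng} study losses within $\epsilon$ of a linear function. They argue that against an oblivious adversary the increasing learning rates of Lee et al.~\cite{lee} can be dropped, with a gain of a factor $d$ in the high-probability regret. This raises a question about the game itself: how much can obliviousness be worth?

On the worst decision set it is worth at most logarithms, since both minimax regrets are then $\widetilde\Theta(d\sqrt T)$~\cite{bck,zl}. On a given set, however, each may lie between about $\sqrt{dT}$ and $d\sqrt T$. This leaves room for a factor $d$ in the \emph{learning time}, the number of rounds needed to reach a prescribed average regret. We show that the worst-case factor is $\widetilde\Theta(\sqrt d)$. Write $R_T$ for minimax regrets and $N$ for learning times, for bounded affine losses.

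\begin{enumerate}
\item For every $\K$ and $T$, some player has regret
$\tO\big((d\sqrt T\,R^{\obl}_T)^{1/2}+\epsilon\sqrt d\,T\big)$
with high probability against adaptive adversaries with $\epsilon$-approximately linear losses. In particular, $R_T^{\ada}\le\tO(d^{1/4})R_T^{\obl}$.
\item For every $\K$ and every accuracy, $N^{\ada}\le\tO(\sqrt d)\,N^{\obl}$, where the two accuracies differ by an absolute constant factor.
\item At constant accuracy we determine all possible pairs of learning times. Up to logarithms, they are the pairs with $d\le N^{\obl}\le N^{\ada}\le d\sqrt{N^{\obl}}$.
\end{enumerate}
These results are information-theoretic. The player in item~1 is not computationally efficient.

\section{Related Work}
Bubeck et al.~\cite{bck} obtain expected regret $O(d\sqrt{T\ln 2T})$ against oblivious adversaries on every compact set. High-probability bounds against adaptive adversaries were given by Bartlett et al.~\cite{bartlett} and Lee et al.~\cite{lee}. Zimmert and Lattimore~\cite{zl} reached $\tO(\sqrt{dT\ln|\mathcal A|})$ for a finite action set $\mathcal A$, and hence $\tO(d\sqrt T)$ in general. Liu et al.~\cite{liu} obtain $\tO(d\sqrt T+\epsilon\sqrt d\,T)$ for approximately linear losses. Theorem~\ref{thm:width} below implies these rates up to logarithms.

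Adaptivity costs at most logarithms for multi-armed bandits~\cite{ab}, and on the Euclidean ball with losses that vanish at the center~\cite{mayo}. The general upper and lower bounds of Foster et al.~\cite{foster} differ by the logarithm of the number of actions, which is of order $d$ here. Filmus et al.~\cite{filmus} determine the price of adaptivity for multiclass classification with bandit feedback.

Gaussian widths appear in stochastic best-arm identification~\cite{ks,mxj}. There Maiti et al.~\cite{mxj} separate adaptive from non-adaptive \emph{sampling}, using the fact that a norm is easier to estimate than a direction. Our examples borrow this idea. The lower bound of Blanchard et al.~\cite{bos} for bandit PCA uses an adaptive adversary that penalizes the directions the player has found. Our adaptive adversary is a Gaussian relative of theirs.

\subsection{Comparison to Cheng et al.~\cite{cheng} and Liu et al.~\cite{liu}}
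\begin{enumerate}
\item Benchmark: their bounds depend on the dimension or on a barrier parameter. Ours depends on the oblivious minimax regret of the given set.
\item Uniformity over comparators: against an adaptive adversary the best action depends on the estimation noise. A union bound over actions can cost $\sqrt d$, and ordinary chaining does not apply because the noise covariance is itself random. We split the covariance into dyadic pieces, each of which is known before the noise that it governs is drawn. This is the main new step.
\item Bonuses: we cancel errors by a bonus, as in~\cite{lee,zl}, and we maintain an increasing matrix, as in~\cite{liu}. Here each increment is a certificate that accurate exploration is impossible near the current point. The same certificates define oblivious adversaries, which links the two games.
\end{enumerate}

\section{Preliminaries}
This section fixes the notation and the two games.

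\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2=x^\top Ax$. Let $D=d+1$ and $\K'=\{(x,1):x\in\K\}\subset\Real^D$, and let $e_D$ be the last basis vector. We identify $\K$ with $\K'$. Distributions on $\K'$ are finitely supported, and $\Sigma(p)=\E_{y\sim p}[yy^\top]$. By the Kiefer--Wolfowitz theorem~\cite{kw} there is a distribution $\pi$ with
\begin{equation}\label{eq:kw}
x^\top\Sigma(\pi)^{-1}x\le D\quad\text{for all }x\in\K',
\end{equation}
and equality holds on the support of $\pi$. The symbols $\tO$, $\widetilde\Omega$, $\widetilde\Theta$ hide a fixed power of $\ln(2dT/(\alpha\gamma))$, with absent parameters set to $1$. Nothing hidden depends on $\K$.

\subsection{Problem Setting}
Let $\K$ be compact and convex with nonempty interior, and let $\epsilon\in[0,1]$.

\begin{definition}
A loss $f:\K'\to[-1,1]$ is $\epsilon$-approximately linear if $f(x)=\theta^\top x+\sigma(x)$ with $\theta\in\Real^D$ and $|\sigma|\le\epsilon$. It is linear if this holds with $\epsilon=0$.
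\end{definition}

Thus a linear loss may have a constant term on $\K$, and our lower bounds use this. For sets lying in a hyperplane that misses the origin, such as the simplex, $m$-sets or density matrices, this is the usual class of linear losses. A perturbation chosen after seeing $y_t$, as in~\cite{cheng}, amounts to a function $\sigma_t$ chosen beforehand.

\begin{definition}
$R_T^{\obl}$ and $R_T^{\ada}$ are the minimax values of $\E[\mathrm{Regret}]$ for linear losses, against oblivious and adaptive adversaries respectively. The learning times are $N^{\obl}(\alpha)=\min\{T\ge1:R^{\obl}_T\le\alpha T\}$ and $N^{\ada}(\alpha)=\min\{T\ge1:R^{\ada}_T\le\alpha T\}$.
\end{definition}

The infimum in (\ref{eq:regret}) is inside the expectation, and both sides may randomize. We have $R_T^{\ada}\ge R^{\obl}_T\ge1$. For the last inequality, play a linear loss with range $[-1,1]$ and a random sign, followed by zeros.

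\section{Main Results}
We describe the player, state the theorems, and then outline the analysis.

\subsection{Exploration by certificates}
Let $\alpha\in(0,1]$. Call $(Q,\phi)$ \emph{admissible} if $Q\succeq0$, $\phi\in\Real^D$ and
\[
x^\top Qx\le\phi^\top x\le1/\alpha\qquad\text{for all }x\in\K'.
\]
One may read $x^\top Qx$ as the information given by $x$ and $\phi^\top x$ as its price. The admissible pairs form a convex set that contains $0$. The \emph{local width} of $\K$ is
\begin{equation}\label{eq:w}
w_\alpha=\sup_{(Q,\phi)}\ \E\max\{Z^\top Q^{1/2}x:\ x\in\K',\ \phi^\top x\le1\},\qquad Z\sim\mathcal N(0,I),
\end{equation}
where the supremum is over admissible pairs whose \emph{cap} $\{x\in\K':\phi^\top x\le1\}$ is nonempty. Clearly $w_\alpha\le\sqrt D$. The pair $(\theta\theta^\top,e_D)$ with $\theta^\top\K'=[-1,1]$ gives $w_\alpha\ge\sqrt{2/\pi}$. If $\K'$ is the convex hull of a finite set $\mathcal A$, the Gaussian maximal inequality and concavity of the square root give $w_\alpha\le\sqrt{2\ln(2|\mathcal A|)}$.

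\paragraph{Parameters.}
Fix $\alpha\le1/2$ and a failure probability $\gamma\in(0,1)$. Let $M=\lceil\alpha^{-2}\rceil$. Let $J$ be the least integer $J\ge D$ with $2^J>(1+J/\alpha)^D$, so that $J=O(D\ln(D/\alpha))$. Let $n$ be the least power of two with $n\ge T+JM$. Put
\[
h=1+\log_2n,\qquad L=4+h\ln(4Dn/\gamma),\qquad A_0=\Sigma(\pi)^{-1}/D .
\]

\paragraph{Transcripts.}
A \emph{transcript} is a sequence $(Q_s,\phi_s,g_s)_{s=1}^n$ of admissible pairs and vectors $g_s\in\Real^D$, with at most $JM$ nonzero pairs. It defines
\[
C_s=A_0+\frac1M\sum_{r<s}Q_r,\qquad \Phi=\frac1M\sum_{s=1}^n\phi_s .
\]

\paragraph{Blocks.}
Each dyadic subinterval of $[n]$ of length at least $2$ is a \emph{block} $b$. Let $I_b$ be its right half. Let $(A_b,\psi_b)$ be $1/M$ times the sum of the pairs $(Q_r,\phi_r)$ in its left half, and let $\lambda_b$ be $1/M$ times the number of nonzero pairs there. We add a block $0$ with $I_0=[n]$, matrix $A_0$, $\psi_0=e_D$ and $\lambda_0=1$. Put $n_b=|I_b|$.

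There are $n$ blocks in $h$ levels. The pair $(A_b,\psi_b)/\lambda_b$ is admissible whenever $\lambda_b>0$. Any two indices $r<s$ lie in opposite halves of exactly one dyadic interval. Hence
\begin{equation}\label{eq:split}
C_s=\sum_{b:\,s\in I_b}A_b,\qquad g_s=\sum_{b:\,s\in I_b}A_b^{1/2}\zeta_{b,s},\qquad\text{where }\zeta_{b,s}=A_b^{1/2}C_s^{-1}g_s .
\end{equation}
A transcript is \emph{regular} if $\|\sum_{s\in I_b}\zeta_{b,s}\zeta_{b,s}^\top\|\le Ln_b$ for every $b$.

Algorithm~\ref{alg} builds a transcript in $n$ steps, of which $T$ are rounds of the game. The matrix $C_s$ is the estimation covariance that it currently tolerates. If no distribution with mean near $x_s$ achieves $C_s$, the algorithm enlarges $C_s$ by a certificate of this fact.

\begin{algorithm}[t]
\caption{Exploration by certificates}\label{alg}
\begin{algorithmic}[1]
\Require $T,\alpha,\gamma,\epsilon$; the rule of Lemma~\ref{lem:rule} with $\tau=(W\sqrt n+9\epsilon T)/\sqrt J$, where $W$ is from Lemma~\ref{lem:dev}
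\For{$s=1,\dots,n$}
\State Obtain $x_s\in\K'$ by applying the rule to the transcript so far.
\If{$T$ rounds have been played} record $(0,0,0)$.
\ElsIf{no $p$ with mean in $(1-\alpha)x_s+\alpha\K'$ has $\Sigma(p)\succeq C_s^{-1}$}
\State Take a certificate $(Q_s,\phi_s)$ from Lemma~\ref{lem:alt} and record $(Q_s,\phi_s,0)$.
\Else
\State Take such a $p$, and let $P_s=C_s^{-1}\big(\sum_{b:\,s\in I_b}A_b/n_b\big)C_s^{-1}$.
\State Choose $q$ to minimize $\tr(P_s\Sigma_s^{-1})$, where $\Sigma_s=\Sigma((1-\alpha)p+\alpha q)$.
\State In the next round $t$, play $y_t\sim(1-\alpha)p+\alpha q$.
\State Draw $\chi_t\in\{\pm1\}$ with mean $f_t(y_t)$. Record $(0,0,g_s)$, $g_s=\chi_t\Sigma_s^{-1}y_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:width}
Let $\alpha\in(0,1/2]$. Against every adaptive adversary with $\epsilon$-approximately linear losses, Algorithm~\ref{alg} satisfies, with probability at least $1-\gamma$,
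\[
\mathrm{Regret}\le8\alpha T+\tO\Big(w_\alpha\sqrt{d\,(T+d/\alpha^2)}+\epsilon\sqrt d\,T\Big).
\]
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:price}
There is an absolute constant $c_*>0$ such that every $\K$ has the following properties.
\begin{enumerate}
\item[(i)] For all $T,\epsilon,\gamma$, some player has regret $\tO\big((d\sqrt T\,R_T^{\obl})^{1/2}+\epsilon\sqrt d\,T\big)$ with probability at least $1-\gamma$, against every adaptive adversary with $\epsilon$-approximately linear losses.
\item[(ii)] For all $T$, $R_T^{\ada}\le\tO(d^{1/4})\,R^{\obl}_T$.
\item[(iii)] For all $\alpha\in(0,1]$, with $N=N^{\obl}(c_*\alpha)$,
\[
N^{\ada}(\alpha)\le\tO\big(d\sqrt N/\alpha\big)\le\tO\big(\sqrt d\,N\big)\le\tO\big(\alpha N^{3/2}\big).
\]
\end{enumerate}
\end{theorem}

Part (iii) is tight. Split the coordinates into groups of sizes $k_1,\dots,k_m$, write $x=(x^1,\dots,x^m)$, and let $\K(k_1,\dots,k_m)=\{x:\sum_i\|x^i\|\le1\}$.

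\begin{theorem}\label{thm:group}
There is an absolute constant $\alpha_0>0$ such that, for every fixed $\alpha\le\alpha_0$, the body $\K(k_1,\dots,k_m)$ has
\[
N^{\obl}(\alpha)=\widetilde\Theta\big(d+\max_ik_i^2\big),\qquad
N^{\ada}(\alpha)=\widetilde\Theta\Big(\sum_ik_i^2\Big).
\]
\end{theorem}

For $\sqrt d$ groups of size $\sqrt d$, the two learning times are $\widetilde\Theta(d)$ and $\widetilde\Theta(d^{3/2})$.

\begin{corollary}\label{cor:region}
There are bodies $\K_d\subset\Real^d$ with $N^{\obl}(\alpha)=d^{a+o(1)}$ and $N^{\ada}(\alpha)=d^{b+o(1)}$ for all sufficiently small fixed $\alpha$ if and only if $1\le a\le b\le1+a/2$.
\end{corollary}

\subsection{Analysis}
Let $\E_s$ denote expectation given the first $s-1$ steps. If step $s$ plays round $t$, put $\xi_s=g_s-\E_sg_s$ and $\beta_s=\E_sg_s-\theta_t$. Summing over these steps gives, for every $u\in\K'$,
\begin{equation}\label{eq:decomp}
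\begin{aligned}
\sum\theta_t^\top(y_t-u)={}&\underbrace{\sum g_s^\top(x_s-u)}_{\text{forecasting}}
+\underbrace{\sum\xi_s^\top u}_{\text{uniform deviation}}
+\underbrace{\sum\beta_s^\top(u-x_s)}_{\text{bias}}\\
&+\underbrace{\sum\big(\theta_t^\top(y_t-x_s)-\xi_s^\top x_s\big)}_{\text{sampling}} .
\end{aligned}
\end{equation}
The difficult term is the second. By (\ref{eq:split}) it splits into one martingale per block. The matrix $A_b$ is known before $I_b$ begins, and it is a multiple of an admissible matrix. Each martingale is therefore controlled by $w_\alpha$, and together they contribute $\tO(w_\alpha)\sqrt{n(J+\Phi^\top u)}$. The forecasting term contains $-\frac\tau2\Phi^\top u$, which cancels the dependence on $u$.

This gives adaptive regret of about $w_\alpha\sqrt{dT}$. An oblivious adversary can force about $\max\{w_\alpha^2,\sqrt d\}\sqrt T$. The ratio is largest when $w_\alpha=d^{1/4}$.

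\section{Proof}
This section proves Theorems~\ref{thm:width} and~\ref{thm:price}.

\subsection{Vector martingales}
For a subset $U$ of the unit ball of $\Real^D$, let $\wid(U)=\E\sup_{v\in U}|Z^\top v|$. We use two known results.

\begin{lemma}[Talagrand's comparison; see {\cite[Sections 8.5--8.6]{vershynin}}]\label{lem:tal}
Suppose that $\Prob(|v^\top S|>r)\le2e^{-r^2/\Gamma}$ for all unit vectors $v$ and all $r>0$. Then, with probability at least $1-\delta$, $\sup_{v\in U}|v^\top S|\le O(\sqrt\Gamma)\big(\wid(U)+\sqrt{\ln(2/\delta)}\big)$.
\end{lemma}

\begin{lemma}[Matrix Chernoff supermartingale; see~\cite{tropp}]\label{lem:tropp}
If $0\preceq X_s\preceq I$ are adapted $D\times D$ matrices and $\lambda\in\Real$, then $\E\tr\exp\big(\lambda\sum_sX_s-(e^\lambda-1)\sum_s\E_sX_s\big)\le D$.
\end{lemma}

We combine them with a self-normalization argument as in~\cite{bt}.

\begin{lemma}\label{lem:mart}
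Let $\zeta_s\in\Real^D$ be a finite adapted sequence with $\|\zeta_s\|^2\le B$. Put $S=\sum_s(\zeta_s-\E_s\zeta_s)$, $V=\sum_s\zeta_s\zeta_s^\top$ and $\bar V=\sum_s\E_s[\zeta_s\zeta_s^\top]$. For fixed $U$ and $\Gamma>0$, each of the following holds with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\|V\|\le2\|\bar V\|+B\ln(D/\delta)$;
\item[(b)] $\|\bar V\|\le2\|V\|+2B\ln(D/\delta)$;
\item[(c)] if $\|V\|,\|\bar V\|\le\Gamma$, then $\sup_{v\in U}|v^\top S|\le O(\sqrt\Gamma)\big(\wid(U)+\sqrt{\ln(2/\delta)}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b), apply Lemma~\ref{lem:tropp} to $X_s=\zeta_s\zeta_s^\top/B$ with $\lambda=\pm1$, and use Markov's inequality.

For (c), fix $v\in\Real^D$ and let $a_s=v^\top(\zeta_s-\E_s\zeta_s)$. Since $e^{a-a^2/2}\le1+a+a^2/2$ for all real $a$,
\[
\E\exp\Big(v^\top S-\tfrac12\sum_s(a_s^2+\E_sa_s^2)\Big)\le1 .
\]
The inner sum is at most $v^\top(2V+3\bar V)v$. On the event $G=\{\|V\|,\|\bar V\|\le\Gamma\}$ this is at most $5\Gamma\|v\|^2$. Chernoff's method gives $\Prob(|v^\top S|\mathbf 1_G>r)\le2e^{-r^2/(10\Gamma)}$ for unit $v$. Now apply Lemma~\ref{lem:tal} to $S\mathbf 1_G$. \qed
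\end{proof}

\subsection{Useful lemmas}
The first lemma supplies the certificates.

\begin{lemma}\label{lem:alt}
Let $x\in\K'$, $C\succ0$ and $\mathcal Z=(1-\alpha)x+\alpha\K'$. Suppose that no $p$ with mean in $\mathcal Z$ has $\Sigma(p)\succeq C^{-1}$. Then there is an admissible $(Q,\phi)$ with $\tr(QC^{-1})=1$ and $\phi^\top x\le1$.
\end{lemma}
\begin{proof}
The mean of $p$ is the last column of $\Sigma(p)$. So the matrices $\Sigma(p)$ with mean in $\mathcal Z$ form a nonempty compact convex set. Separate it strictly from $\{\Sigma:\Sigma\succeq C^{-1}\}$. After scaling, this gives $Q\succeq0$ with $\tr(Q\Sigma(p))<\tr(QC^{-1})=1$ for all such $p$. By the minimax theorem,
\begin{align*}
1&>\max_{p,\ z\in\mathcal Z}\ \inf_{\phi\in\Real^D}\Big(\E_{y\sim p}[y^\top Qy-\phi^\top y]+\phi^\top z\Big)\\
&=\inf_{\phi\in\Real^D}\Big(\max_{y\in\K'}(y^\top Qy-\phi^\top y)+\max_{z\in\mathcal Z}\phi^\top z\Big).
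\end{align*}
Choose $\phi$ for which the last bracket is at most $1$. Adding a multiple of $e_D$ to $\phi$ does not change the bracket, so we may assume that its first maximum is $0$. Then $0\le y^\top Qy\le\phi^\top y$ on $\K'$, and $\phi^\top z\le1$ on $\mathcal Z$. It follows that $\phi^\top x\le1$, and that $\alpha\phi^\top y\le1$ for all $y\in\K'$. \qed
\end{proof}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} records fewer than $JM$ certificates, so it plays all $T$ rounds and produces a transcript. In each playing step, $\E_s[g_sg_s^\top]=\Sigma_s^{-1}\preceq2C_s$, and $\|\zeta_{b,s}\|^2\le hn_b$ for all $b$ with $s\in I_b$.
\end{lemma}
\begin{proof}
Each certificate multiplies $\det C_s$ by at least $1+\tr(Q_sC_s^{-1})/M=1+1/M$. After $JM$ certificates, the current matrix $C$ would have $\det(C\Sigma(\pi))\ge2^JD^{-D}$. By admissibility it would also have $\tr(C\Sigma(\pi))\le1+J/\alpha$. By the AM--GM inequality this contradicts the choice of $J$.

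In a playing step $\chi_t^2=1$ and $\Sigma_s\succeq(1-\alpha)C_s^{-1}$, which gives the claim on second moments. For every $y\in\K'$, the first-order optimality condition for $q$ and the inequality $\alpha\Sigma(q)\preceq\Sigma_s$ give
\[
y^\top\Sigma_s^{-1}P_s\Sigma_s^{-1}y\le\tr\big(\Sigma_s^{-1}P_s\Sigma_s^{-1}\Sigma(q)\big)
\le\frac{\tr(P_s\Sigma_s^{-1})}{\alpha}\le\frac2\alpha\sum_{b:\,s\in I_b}\frac{\tr(A_bC_s^{-1})}{n_b}.
\]
For $b\ne0$ we have $\tr(A_bC_s^{-1})\le n_b/M$, since $\tr(Q_rC_s^{-1})\le\tr(Q_rC_r^{-1})\le1$ for $r<s$. Also $\tr(A_0C_s^{-1})\le D\le n/M$. So the right side is at most $2h/(\alpha M)\le h$. For $y=y_t$ the left side equals $\sum_{b:\,s\in I_b}\|\zeta_{b,s}\|^2/n_b$. \qed
\end{proof}

The next lemma is the key estimate.

\begin{lemma}\label{lem:dev}
There is a number $W=\tO(w_\alpha)$ with the following property. Consider an adapted random transcript on a finite probability space such that always $\|\zeta_{b,s}\|^2\le Ln_b$. Suppose that it is always regular, or that always $\E_s[g_sg_s^\top]\preceq2C_s$ for all $s$. Then
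\[
X=\sup_{u\in\K'}\frac{|\sum_s(g_s-\E_sg_s)^\top u|}{\sqrt{n(J+\Phi^\top u)}}
\]
satisfies $\Prob(X>W)\le\gamma/4$ and $\E X^2\le2W^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: widths.} For admissible $(Q,\phi)$, the set $U=\{Q^{1/2}u/\sqrt{1+\phi^\top u}:u\in\K'\}$ lies in the unit ball. For $0\le j\le\lceil\log_2(1/\alpha)\rceil$ let $\K_j=\{u\in\K':\phi^\top u\le2^j\}$. This is the cap of the admissible pair $2^{-j}(Q,\phi)$. The maximum of the absolute value of a function is at most its oscillation plus its absolute value at one point. So, if $\K_j$ is nonempty,
\[
\E\max_{u\in\K_j}|Z^\top Q^{1/2}u|\le2^{j/2}(2w_\alpha+1).
\]
If $j$ is the least index with $u\in\K_j$, then $1+\phi^\top u\ge2^{j-1}$. Summing over $j$ gives $\wid(U)=\tO(w_\alpha)$.

\emph{Step 2: one block.} Blocks with $\lambda_b=0$ have $A_b=0$ and contribute nothing. For another block, let $U_b$ be the set of Step~1 for $(A_b,\psi_b)/\lambda_b$, and put
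\[
S_b=\sum_{s\in I_b}(\zeta_{b,s}-\E_s\zeta_{b,s}),\qquad X_b=n_b^{-1/2}\sup_{v\in U_b}|v^\top S_b| .
\]
Condition on the steps before $I_b$, which determine $U_b$. Apply Lemma~\ref{lem:mart} with $B=Ln_b$ and $\delta=\gamma/(12n^3)$. Under the first hypothesis, $\|V\|\le Ln_b$. Under the second, $\|\bar V\|\le2n_b$, because $A_b\preceq C_s$ gives $\E_s[\zeta_{b,s}\zeta_{b,s}^\top]\preceq2A_b^{1/2}C_s^{-1}A_b^{1/2}\preceq2I$. In either case, (a) and (b) bound both norms by $\Gamma=4Ln_b\ln(D/\delta)$. By (c) there is a deterministic $W'=\tO(w_\alpha)$ with $\Prob(X_b>W')\le3\delta$. We may take $W'\ge2\sqrt L$. Then $X_b\le nW'$ always, since $\|S_b\|\le2n_b\sqrt{Ln_b}$.

\emph{Step 3: summation.} By (\ref{eq:split}),
\[
\Big|\sum_s(g_s-\E_sg_s)^\top u\Big|=\Big|\sum_bS_b^\top A_b^{1/2}u\Big|\le\sum_bX_b\sqrt{n_b(\lambda_b+\psi_b^\top u)} .
\]
Within one level, $\sum_bn_b\le n$ and $\sum_b(\lambda_b+\psi_b^\top u)\le J+\Phi^\top u$. For block $0$ this holds because $J\ge2$. The Cauchy--Schwarz inequality gives $X\le h\max_bX_b$. With $W=hW'$ we get $\Prob(X>W)\le\gamma/(4n^2)$, and $X\le nW$ always. Both claims follow. \qed
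\end{proof}

The same estimate yields the forecasting rule. The passage from a martingale inequality to a pathwise regret bound follows Rakhlin and Sridharan~\cite{rs}.

\begin{lemma}\label{lem:rule}
For each $\tau>0$ there is a deterministic rule that maps the first $s-1$ entries of a transcript to a point $x_s\in\K'$, such that for every regular transcript and every $u\in\K'$,
\begin{equation}\label{eq:rule}
\sum_{s=1}^n\Big(g_s-\frac\tau M\phi_s\Big)^\top(x_s-u)\le\frac\tau2\Phi^\top u+2\tau J+\frac{W^2n}\tau .
\end{equation}
\end{lemma}
\begin{proof}
The rules form a product of copies of $\K'$, which is compact and convex. For a fixed transcript and a fixed $u$, (\ref{eq:rule}) is a closed affine constraint on the rule. By compactness it suffices to satisfy any finite family of these constraints. By the minimax theorem it then suffices, for each distribution on such a family, to find a rule that satisfies (\ref{eq:rule}) in expectation.

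Use the filtration generated by the transcript, and take $x_s=\E_su$. With $z_s=g_s-\tau\phi_s/M$, the left side of (\ref{eq:rule}) has expectation $-\E\sum_s(z_s-\E_sz_s)^\top u$. By Lemma~\ref{lem:dev}, the vectors $g_s$ contribute at most
\[
\E\Big[X\sqrt{n(J+\Phi^\top u)}\Big]\le\frac\tau2\big(J+\E[\Phi^\top u]\big)+\frac{W^2n}{\tau}.
\]
At most $JM$ of the $\phi_s$ are nonzero, and $\|\phi_s\|_{\Sigma(\pi)}\le1/\alpha$. By (\ref{eq:kw}) and the orthogonality of martingale differences, they contribute at most $\frac\tau M\sqrt D\sqrt{JM}/\alpha\le\tau J$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}
\begin{proof}
Condition on the adversary's randomness. Every step has finitely many outcomes, so the probability space is finite. We use the filtration generated by the actions and the signs, and bound the terms of (\ref{eq:decomp}) for all $u$ at once.

\emph{Forecasting.} Apply Lemma~\ref{lem:mart}(a) to each block, with $B=hn_b$, $\|\bar V\|\le2n_b$ and $\delta=\gamma/(4n)$. It shows that the transcript is regular with probability at least $1-\gamma/4$. Every certificate has $\phi_s^\top x_s\le1$. So (\ref{eq:rule}) bounds this term by $3\tau J+W^2n/\tau-\frac\tau2\Phi^\top u$.

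\emph{Uniform deviation.} By Lemmas~\ref{lem:alg} and~\ref{lem:dev}, with probability at least $1-\gamma/4$ this term is at most $W\sqrt{n(J+\Phi^\top u)}$ for all $u$.

\emph{Bias.} For all $u\in\K'$,
\[
\|u\|_{\Sigma_s^{-1}}^2\le2u^\top C_su\le2(1+\Phi^\top u)\le4J/\alpha .
\]
The mean $\bar y=\E_sy_t$ lies in $x_s+2\alpha(\K'-x_s)$, and $\|\bar y\|_{\Sigma_s^{-1}}\le1$. Hence $\|x_s\|_{\Sigma_s^{-1}}\le1+8\sqrt{\alpha J}\le7\sqrt J$. Since $\beta_s=\Sigma_s^{-1}\E_s[\sigma_t(y_t)y_t]$, we have $|\beta_s^\top v|\le\epsilon\|v\|_{\Sigma_s^{-1}}$ for all $v$. So this term is at most $9\epsilon T\sqrt{J+\Phi^\top u}$.

\emph{Sampling.} We have $|\theta_t^\top x|\le2$ on $\K'$, so $\E_s[\theta_t^\top(y_t-x_s)]\le8\alpha$. Moreover $\E_s(g_s^\top x_s)^2\le49J$ and $|g_s^\top x_s|\le14J/\sqrt\alpha\le14\sqrt{Jn}$. By the inequalities of Azuma and Freedman, this term is at most $8\alpha T+\tO(\sqrt{Jn})$ with probability at least $1-\gamma/2$.

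By the choice of $\tau$, the uniform deviation and the bias add up to at most
\[
\tau\sqrt J\sqrt{J+\Phi^\top u}\le\tau J+\frac\tau2\Phi^\top u .
\]
The terms $\Phi^\top u$ cancel, and $W^2n/\tau\le\tau J$. Passing from $\theta_t$ to $f_t$ costs $2\epsilon T$. Therefore
\[
\mathrm{Regret}\le8\alpha T+2\epsilon T+5\sqrt J\,(W\sqrt n+9\epsilon T)+\tO(\sqrt{Jn}).
\]
Finally, $J=\tO(d)$ and $n=\tO(T+d/\alpha^2)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
\begin{proof}
We use Theorem~\ref{thm:lower} below, with its constant $c$. We also use the bound $R_T^{\obl}=\tO(d\sqrt T)$ of~\cite{bck}. With $R=R^{\obl}_T$, it gives $R=\tO((d\sqrt TR)^{1/2})$.

Let $\alpha=2R/(cT)$. If $\alpha>1/2$, every player has regret at most $2T=O(R)$, and (i) and (ii) follow. Otherwise $R<c\alpha T<cT$, so Theorem~\ref{thm:lower} yields
\[
w_\alpha^2=\tO(R/\sqrt T),\qquad \sqrt{dT}=\tO(R).
\]
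The second relation gives $d/\alpha^2=\tO(T)$. Theorem~\ref{thm:width} now gives (i). For (ii), take $\epsilon=0$ and $\gamma=1/(2T)$, and note that $(d\sqrt TR)^{1/2}=d^{1/4}(\sqrt{dT}R)^{1/2}=\tO(d^{1/4}R)$.

For (iii), let $\alpha$ be as in the statement, and put $\alpha'=\alpha/16$ and $c_*=c/32$. Then $R_N^{\obl}<c\alpha'N$, so Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:N}
w_{\alpha'}^2\le\alpha\sqrt{N\ln 4N},\qquad d\le\alpha^2N\ln 4N .
\end{equation}
Here $\ln4N=\tO(1)$, since $N=\tO(d^2/\alpha^2)$. Apply Theorem~\ref{thm:width} with $\alpha'$, $\epsilon=0$ and $\gamma=\alpha/8$. For some $T=\tO(dw_{\alpha'}^2/\alpha^2)$ its $\tO$ term is at most $\alpha T/4$. The expected regret is then at most $\alpha T/2+\alpha T/4+2\gamma T=\alpha T$. All three bounds in (iii) follow from (\ref{eq:N}). \qed
\end{proof}

\section{Lower bound}
Our adversaries use Gaussian losses. In this section $\eta_1,\eta_2,\dots$ are independent standard normal variables, and $\|f\|_\infty=\max_{\K'}|f|$. The next lemma lets us ignore the rare violations of $\|f_t\|_\infty\le1$.

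\begin{lemma}\label{lem:clip}
There is an absolute constant $c_0\in(0,1/5]$ with the following property. Let $A\ge4$ and $0<\nu\le c_0/\sqrt{\ln(AT)}$. Suppose that an adversary with unbounded linear losses, against every player, forces expected regret at least $\rho$ and satisfies
\[
\Prob\big(\|f_t\|_\infty>\tfrac12+r\big)\le Ae^{-r^2/(8\nu^2)}\qquad\text{for all }t\le T,\ r>0.
\]
Then $R_T^{\ada}\ge\rho/2$. If this adversary is oblivious, then $R_T^{\obl}\ge\rho/2$.
\end{lemma}
\begin{proof}
Play zero from the first round with $\|f_t\|_\infty>1$ onward. This preserves obliviousness. Extend the player arbitrarily to observations outside $[-1,1]$. The original and modified games agree outside an event of probability $p\le ATe^{-1/(32\nu^2)}$. In both, $|\mathrm{Regret}|\le2\sum_t\|f_t\|_\infty$, which has $L^2$ norm $O(T)$. So the expected regrets differ by $O(T\sqrt p)$, which is at most $1$ for small $c_0$. The minimax regret is thus at least $\max\{\rho-1,1\}\ge\rho/2$. \qed
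\end{proof}

\subsection{Oblivious adversaries}
The second bound below extends the Gaussian-prior argument of~\cite{rt} from the sphere to admissible pairs.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that for all $\K$, $T$ and $\alpha\in(0,1]$,
\[
R_T^{\obl}\ge c\min\Big\{T,\sqrt{\tfrac{dT}{\ln4T}}\Big\}
\qquad\text{and}\qquad
R_T^{\obl}\ge c\min\Big\{\alpha T,\ w_\alpha^2\sqrt{\tfrac{T}{\ln4T}}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\nu=c_0/\sqrt{\ln4T}$. By conditioning on its randomness, we may assume that the player is deterministic.

\emph{First bound.} Draw $u\sim\pi$ and let $\ell_u(x)=u^\top\Sigma(\pi)^{-1}x/D$. By (\ref{eq:kw}), $\|\ell_u\|_\infty=\ell_u(u)=1$, and $\E_u\ell_u(x)^2\le1/D$ for each $x\in\K'$. Play
\[
f_t=-\Delta\ell_u+\nu\eta_t,\qquad\Delta=\min\{\tfrac12,\tfrac\nu8\sqrt{D/T}\}.
\]
Let $\Prob_u$ be the law of the observations, and let $\Prob_0$ be their law when $\Delta=0$. Then $\E_u\mathrm{KL}(\Prob_0\|\Prob_u)\le T\Delta^2/(2\nu^2D)$. By Pinsker's inequality the average total variation distance is at most $1/16$. Under $\Prob_0$ the actions are independent of $u$, so $\E\,\ell_u(y_t)\le D^{-1/2}\le2^{-1/2}$. The expected regret is therefore at least $\Delta T(1-2^{-1/2}-1/8)\ge\Delta T/6$. Apply Lemma~\ref{lem:clip} with $A=4$.

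\emph{Second bound.} Take an admissible pair whose value in (\ref{eq:w}) is $w\ge w_\alpha/2$. Draw $Z\sim\mathcal N(0,I)$ and play
\[
f_t(x)=\frac{\lambda^2\sqrt T}{\nu}\,\phi^\top x-\lambda Z^\top Q^{1/2}x+\nu\eta_t,\qquad
\lambda=\min\Big\{\frac{\nu w}{2\sqrt T},\frac{c_0\alpha}{w}\Big\}.
\]
The coefficient of $\phi^\top x$ is at most $\lambda w/2$. So the best point of the cap has expected total loss at most $-\lambda wT/2$.

Let $H=\E\sum_t\phi^\top y_t$. Before round $t$, the posterior of $Z$ is Gaussian with some mean $\mu_t$ and covariance $(I+G_t)^{-1}$, where $G_t=\lambda^2\nu^{-2}\sum_{r<t}Q^{1/2}y_ry_r^\top Q^{1/2}$. Hence
\[
\E\|\mu_t\|^2=\E\tr\big(I-(I+G_t)^{-1}\big)\le\E\tr G_t\le\lambda^2\nu^{-2}H .
\]
By the Cauchy--Schwarz inequality,
\[
\E\sum_tZ^\top Q^{1/2}y_t=\E\sum_t\mu_t^\top Q^{1/2}y_t\le\lambda\sqrt TH/\nu .
\]
The player's expected total loss is thus nonnegative, and the expected regret is at least $\lambda wT/2$.

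It remains to check the tails. The first term of $f_t$ lies in $[0,c_0/2]$. The cap of the admissible pair $(\alpha Q,\alpha\phi)$ is all of $\K'$. So each of $\max_x(\pm\lambda Z^\top Q^{1/2}x)$ has mean at most $\lambda w_\alpha/\sqrt\alpha\le2c_0$. Each is $(\lambda/\sqrt\alpha)$-Lipschitz in $Z$, and $\lambda^2/\alpha\le c_0\nu/(2\sqrt T)\le\nu^2$. By Gaussian concentration, Lemma~\ref{lem:clip} applies with $A=4$. \qed
\end{proof}

\subsection{Adaptive adversaries}
An adaptive adversary can subtract from its loss whatever the player has learned.

\begin{lemma}\label{lem:erase}
Let $\nu=c_0/\sqrt{\ln(4d^3)}$, $\mathcal I=\{i:k_i\ge\nu^{-2}\}$ and $\kappa'=\sum_{i\in\mathcal I}k_i^2$. On $\K(k_1,\dots,k_m)$, we have $R_T^{\ada}\ge T/16$ for all $T\le\nu^2\kappa'$.
\end{lemma}
\begin{proof}
The losses will depend only on the groups in $\mathcal I$, so we restrict all vectors to these coordinates. Draw independent $Z^i\sim\mathcal N(0,I/(16k_i))$, and let $Z=(Z^i)_{i\in\mathcal I}$ have covariance $V_1$. Play
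\[
f_t(x)=(Z-\mu_t)^\top x+\nu\eta_t,
\]
where $\mu_t$ is the posterior mean of $Z$ given the earlier actions and observations. Observing $f_t(y_t)$ is equivalent to observing $Z^\top y_t+\nu\eta_t$. So the posterior is $\mathcal N(\mu_t,V_t)$ with $V_t^{-1}=V_1^{-1}+\nu^{-2}\sum_{r<t}y_ry_r^\top$, whatever the player's strategy. In particular, the player's expected loss is zero in every round.

Let $\|z\|_*=\max_i\|z^i\|$. The expected regret equals $\E\|TG+Y\|_*$, where $G=Z-\mu_{T+1}$ and $Y=\sum_t(\mu_{T+1}-\mu_t)$. Given all actions and observations, $Y$ is fixed and $G\sim\mathcal N(0,V_{T+1})$. By symmetry and convexity, the expected regret is at least $T\,\E\|G\|_*$.

Keep this conditioning. Since $\sum_t\sum_i\|y_t^i\|^2\le T\le\nu^2\kappa'$, some $i\in\mathcal I$ has $\sum_t\|y^i_t\|^2\le\nu^2k_i^2$. The $i$-th diagonal block of $V_{T+1}^{-1}$ then has trace at most $17k_i^2$. Its inverse has trace at least $1/17$ and is dominated by the covariance of $G^i$. A centered Gaussian vector has $\E\|G^i\|^4\le3(\E\|G^i\|^2)^2$. So H\"older's inequality gives $\E\|G^i\|\ge1/\sqrt{51}>1/8$.

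Finally, given the past, $Z^i-\mu_t^i$ is a centered Gaussian vector with covariance at most $I/(16k_i)\preceq\nu^2I$. Its expected norm is at most $1/4$. As $T\le d^2$, Lemma~\ref{lem:clip} applies with $A=4d$. \qed
\end{proof}

The matching players are given in the appendix.

\begin{lemma}\label{lem:players}
On $\K(k_1,\dots,k_m)$, with $k=\max_ik_i$ and $\kappa=\sum_ik_i^2$, every $\alpha\in(0,1/2]$ satisfies
$N^{\obl}(\alpha)=\tO(d/\alpha^5+k^2/\alpha^4)$ and $N^{\ada}(\alpha)=\tO(\kappa/\alpha^5)$.
\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:group} and Corollary~\ref{cor:region}}
\begin{proof}[of Theorem~\ref{thm:group}]
Lemma~\ref{lem:players} gives the upper bounds. Take $\alpha_0<\min\{c,1/16\}$. The projection onto the largest group, paired with $e_D$, shows that $w_1^2\ge k/3$. So Theorem~\ref{thm:lower} gives $N^{\obl}(\alpha)=\widetilde\Omega(d+k^2)$. Lemma~\ref{lem:erase} gives $N^{\ada}(\alpha)\ge\nu^2\kappa'\ge\nu^2\kappa-d$. Since also $N^{\ada}(\alpha)\ge N^{\obl}(\alpha)=\widetilde\Omega(d)$, we get $N^{\ada}(\alpha)=\widetilde\Omega(\kappa)$. \qed
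\end{proof}

\begin{proof}[of Corollary~\ref{cor:region}]
Theorem~\ref{thm:lower} forces $a\ge1$, the inequality $N^{\obl}\le N^{\ada}$ forces $a\le b$, and Theorem~\ref{thm:price}(iii) forces $b\le1+a/2$.

Conversely, these conditions imply $0\le b-1\le a/2\le1$. Take one group of size $\lceil d^{a/2}/2\rceil$. Split the other coordinates into groups of size $\lceil d^{b-1}/4\rceil$ and at most one smaller group. Then $d+k^2=\Theta(d^a)$ and $\kappa=\Theta(d^b)$, and Theorem~\ref{thm:group} applies. \qed
\end{proof}

\section{Conclusion}
An adaptive adversary can lengthen learning in bandit linear optimization by a factor $\widetilde\Theta(\sqrt d)$, and no decision set allows more. The upper bound holds at every accuracy, while the examples match it at constant accuracy.

We have not determined the largest ratio of the two \emph{regrets} at a common horizon. It is at most $\tO(d^{1/4})$, and Lemmas~\ref{lem:erase} and~\ref{lem:players} with groups of size $d^{5/9}$ show that it can be $\widetilde\Omega(d^{1/9})$. We also leave open whether a polynomial-time player can attain Theorem~\ref{thm:width}.

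\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:players}}
\begin{proof}
It suffices to reach expected regret $O(\alpha T)$ and then rescale $\alpha$. Write $f_t(x)=a_t+\sum_i(\theta_t^i)^\top x^i$, where $|a_t|+\max_i\|\theta_t^i\|\le1$. Both players use $S=\lceil\alpha^{-2}\ln2m\rceil$ phases of $\ell$ rounds each. Both explore independently in each round with probability $\alpha$. Let $\bar\theta_j^i$ be the average of $\theta_t^i$ over phase $j$.

\emph{Oblivious adversary.} Put $r_{j,i}=\|\bar\theta^i_j\|$. Every fixed action has total loss at least $\sum_ta_t-\ell\max_i\sum_jr_{j,i}$.

At the start of phase $j$, draw a uniform unit vector $v_i$ in each group. To explore, pick group $i$ with probability $k_i/d$, pick a uniform sign $\chi_t$, and play $\chi_tv_i$. Let $Y_i$ be $d/(\alpha k_i\ell)$ times the sum of $\chi_tf_t(y_t)$ over the rounds of the phase that explore group $i$. The losses do not depend on $v_i$, which is where obliviousness is essential. So, given $v_i$, the variable $Y_i$ has mean $v_i^\top\bar\theta_j^i$ and variance at most $d/(\alpha k_i\ell)$.

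We have $\E|v_i^\top\bar\theta_j^i|=\omega_ir_{j,i}$, where $\omega_i\ge(3k_i)^{-1/2}$ is the mean absolute value of a coordinate of $v_i$. If $\ell\ge3d/\alpha^3$, then $|Y_i|/\omega_i$ has mean within $\alpha$ of $r_{j,i}$ and second moment at most $4$. Put $\hat r_{j,i}=\min\{|Y_i|/\omega_i,1/\alpha\}$. Since $z-1/\alpha\le\alpha z^2/4$ for all $z$,
\[
|\E\hat r_{j,i}-r_{j,i}|\le2\alpha,\qquad\E\hat r_{j,i}^2\le4 .
\]

At the start of phase $j$, also draw a group $i_j$ with probabilities $p_{j,i}$ proportional to $\exp(\alpha\sum_{j'<j}\hat r_{j',i})$. The standard bound for exponential weights gives, for each $i^*$,
\[
\sum_j\hat r_{j,i^*}-\sum_{j,i}p_{j,i}\hat r_{j,i}\le\frac{\ln m}\alpha+\alpha\sum_{j,i}p_{j,i}\hat r_{j,i}^2 .
\]
The estimates of phase $j$ are independent of $p_j$. Taking expectations gives $\max_i\sum_jr_{j,i}-\E\sum_jr_{j,i_j}=O(\alpha S)$.

In the non-exploring rounds of phase $j$, follow a fresh copy of the algorithm of~\cite{bck} on the unit ball of group $i_j$. Feed this copy loss zero in exploring rounds. Its loss sequence is independent of its own randomness. So, given $i_j$, the expected loss in the phase is at most
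\[
\sum_{t\in\text{phase }j}a_t-\ell\,r_{j,i_j}+2\alpha\ell+O\big(k\sqrt{\ell\ln2\ell}\big).
\]
A choice $\ell=\tO(d/\alpha^3+k^2/\alpha^2)$ makes the total expected regret $O(\alpha S\ell)$.

\emph{Adaptive adversary.} To explore, pick group $i$ with probability $k_i^2/\kappa$ and play a uniformly random signed coordinate vector of that group. Let $\hat\theta^i_t=\frac{\kappa}{\alpha k_i}f_t(y_t)y_t^i$ in exploring rounds, and $\hat\theta_t^i=0$ otherwise. Given the past, $\hat\theta_t^i$ has mean $\theta^i_t$. Its norm and its conditional second moment are both at most $\kappa/\alpha$.

Average these vectors over phase $j$ and project the average onto the unit ball. We use Bernstein's inequality for martingales in Hilbert space~\cite{pinelis}: if $\ell$ differences have norms at most $B$ and conditional second moments at most $v$, their sum exceeds $O(\sqrt{\ell v\ln(2/\delta)}+B\ln(2/\delta))$ in norm with probability at most $\delta$. So, for some $\ell=\tO(\kappa/\alpha^3)$, all $m$ estimates are within $\alpha$ of the vectors $\bar\theta^i_j$ with probability at least $1-\alpha$.

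Feed these estimates, once per phase, to online gradient descent on the unit ball of each group. Combine the $m$ outputs by exponential weights into a point $x_j\in\K$. This deterministic procedure has regret $O(\sqrt{S\ln2m})=O(\alpha S)$ on every sequence of estimates. Play $x_j$ in the non-exploring rounds of phase $j$. Exploration and estimation each add $O(\alpha)$ per round in expectation, so the expected regret is $O(\alpha S\ell)$. \qed
\end{proof}

\end{document}
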